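\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\bP{\mathbb{P}}\def\bQ{\mathbb{Q}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}
\def\bW{\mathbf{W}}\def\eps{\varepsilon}
\def\TV{\mathrm{TV}}\def\KL{\mathrm{KL}}\def\BL{d_{\mathrm{BL}}}
\def\Var{\mathrm{Var}}\def\Cov{\mathrm{Cov}}

\begin{document}
\title{Typical Interpolating Generators Are\\ Minimax Optimal Conditional Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generative conditional distribution sampler of Zhou, Jiao, Liu and Huang attaches one noise vector to each observation and fits a neural generator adversarially. Its theory requires fewer parameters than observations, and its authors asked when this restriction can be removed. For a large generator, the minimizers of the objective are exactly the networks that reproduce every response from its predictor and its unrelated noise vector. We study a typical minimizer, drawn from the Gaussian initialization conditioned on this interpolation. We prove an oracle inequality in total variation that allows arbitrarily many parameters in the layer that embeds the noise. The sampler is consistent for every conditional density of finite entropy on a cube, and attains the minimax rate for positive H\"older densities up to a logarithmic factor. For $n$ responses in $\R^q$, this holds from $(1+o(1))nq$ parameters upward, while interpolation is impossible below $nq$. Weak convergence persists when the later layers are overparameterized as well. In contrast, the minimum-norm minimizer can collapse to a point mass.
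\end{abstract}

\section{Introduction}

A basic question about deep generative models is how they can learn a distribution when they are large enough to memorize the sample. The question is especially sharp for conditional distributions. Each value of a continuous predictor $X$ is seen only once, so a generator can reproduce all the responses $Y$ without representing their variability at all.

The generative conditional distribution sampler (GCDS) of \citet{zhou} estimates a function $G$ such that $G(\eta,x)$ follows the law of $Y$ given $X=x$ when $\eta$ is Gaussian noise. One vector $\eta_i$ is drawn for each observation and kept fixed during training. \citet{zhou} give a consistency theorem in total variation for networks with fewer parameters than observations. They pose the problem of finding a convergence rate, together with conditions under which the network may be larger than the sample.

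In this paper, we solve this problem for a typical minimizer of the GCDS objective. Because the noise is fixed, the minimizers over a large network are the solutions of
\begin{equation}\label{interp}
G(\eta_i,X_i)=Y_i,\qquad i=1,\dots,n.
\end{equation}
Here $\eta_i$ is independent of $(X_i,Y_i)$, so all use of it in \eqref{interp} is overfitting. We show that most solutions, as measured by the Gaussian initialization, nevertheless turn \emph{fresh} noise into samples from the correct conditional distribution, at a nearly optimal rate.

There is a growing literature on error bounds for conditional generators; see \citet{chai} and \citet{chen} for recent results under the energy loss. These analyses control the size of the network. For example, the stochastic term of \citet{chai} is $(\text{width}\times\text{depth})^2\log n/n$, which does not tend to zero for an overparameterized network. Interpolation can be harmless in regression \citep{bartlett}, but recent work finds it harmful for diffusion models \citep{farghly,urfin}. \citet{luzi} study interpolation, including the pairing of artificial noise with real outputs, mainly for linear generators.

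The closest work concerns prediction. \citet{nakkiran} conjectured, from experiments, that interpolating classifiers reproduce the distribution of their labels. \citet{buzaglo} proved that random interpolating networks with quantized weights generalize on noiseless data. Building on \citet{manoj}, \citet{harel} found the limiting classification error of random interpolating binary networks under independent label flips. \citet{madhow} treat ReLU networks with real weights, with a prediction bound that grows with the number of corrupted labels. That bound is not informative when every response is noisy. These results do not estimate a conditional density, and we know of no earlier total variation guarantee for an interpolating deep generator.

Our results have four main features. First, they concern a single network that fits the data exactly, without averaging or smoothing. Second, they hold from the interpolation threshold upward, with no upper limit on the number of parameters. The excess parameters may come from a long noise vector, or from a wide hidden layer acting on noise of fixed dimension. Third, the generators are not assumed to be invertible or to have densities, and the distribution of $X$ is arbitrary. Finally, the choice of a typical minimizer matters: the conclusion is false for the minimizer of smallest norm.

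Section 2 relates GCDS to interpolation, and Section 3 defines the estimator. Section 4 states the results and outlines the proof. Section 5 comments on implementation, and Section 6 concludes. The proofs are in the supplementary material.

\section{Interpolation by conditional generators}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent with law $P$ on $[0,1]^d\times[0,1]^q$, and let $P_n$ be their empirical measure. The dimensions $d,q$ are fixed. We write $P_X$ for the law of $X$, and $p(y|x)$ for the conditional density when it exists. Let $\eta^n=(\eta_1,\dots,\eta_n)$ be independent $N(0,I_m)$ vectors, independent of the sample. We write $|\cdot|$ for the Euclidean norm and $\rho(t)=\max(t,0)$, applied coordinatewise.

GCDS minimizes $\sup_{D\in\cD}\widehat\cL(G,D)$ over a class of generators, where
\[
\widehat\cL(G,D)=\frac1n\sum_{i=1}^nD(X_i,G(\eta_i,X_i))-\frac1n\sum_{i=1}^ne^{D(X_i,Y_i)}.
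\]
The class $\cD$ consists of the ReLU networks of a given architecture whose supremum norm is at most a given positive constant.

\begin{lemma}\label{gcds}
Suppose that the $X_i$ are distinct and the hidden layers of $\cD$ have width at least two. Then $\sup_{D\in\cD}\widehat\cL(G,D)\ge-1$, with equality if and only if \eqref{interp} holds.
\end{lemma}

Thus, as soon as interpolation is possible, the discriminator has no influence on the set of minimizers. Interpolation requires at least $nq$ parameters. Indeed, the map from the parameters to $(G(\eta_i,X_i))_{i\le n}\in\R^{nq}$ is locally Lipschitz, so with fewer parameters its range is Lebesgue null. If $p(y|x)$ exists, then \eqref{interp} almost surely has no solution.

\section{Estimation by random interpolation}

\subsection{The generator network}

The generator first embeds the noise in $\R^k$ and then joins it to the predictor:
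\[
G_\theta(\eta,x)=g_\phi(T_\psi(\eta),x),\qquad\theta=(\psi,\phi).
\]
Here $g_\phi:\R^{k+d}\to\R^q$ is a fully connected ReLU network with $L$ hidden layers of width $W$, weight matrices $\bW_1,\dots,\bW_{L+1}$ and biases $\mathbf b_1,\dots,\mathbf b_{L+1}$.

\begin{itemize}
\item[(N1)] The embedding has one of the following two forms.
\begin{itemize}
\item[(i)] \emph{Long noise vector.} $T_\psi(\eta)=m^{-1/2}A\eta$, where $\psi=A\in\R^{k\times m}$ and
\[
(m-1)\lfloor(k-1)/q\rfloor\ge n.
\]
\item[(ii)] \emph{Wide hidden layer.} $k=q+1$, $\eta=(\eta',\eta'')\in\R^k\times\R$, and
\[
T_\psi(\eta)=\eta'+n^{-2}N^{-1/2}A\rho(w\eta''+w'),
\]
where $\psi=(A,w,w')\in\R^{k\times N}\times\R^N\times\R^N$ and $N\ge n^4$.
\end{itemize}
\end{itemize}
There is no upper bound on $m$ in (i) or on $N$ in (ii). In (i), $G_\theta$ is an ordinary ReLU network on $(\eta,x)$ whose first-layer noise weights are factorized. Form (ii) is an additive coupling layer \citep{dinh}.

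Let $\pi$ be the Gaussian initialization. Under $\pi$, all entries of $\theta$ are independent centered normal variables. The entries of $\psi$ have variance $1$, and those of $\phi$ have arbitrary variances in $[1/W,1]$. This includes the usual fan-in scaling.

\subsection{A typical minimizer}

Fix a tolerance $\eps\in[0,1]$; the main case is $\eps=0$. Let $\bQ$ be the law of $(\theta,\eta^n,X^n,Y^n)$ in the auxiliary experiment
\begin{equation}\label{planted}
\theta\sim\pi,\qquad Y_i=G_\theta(\eta_i,X_i)+\eps\xi_i,
\end{equation}
where $\theta$, $\eta_i\sim N(0,I_m)$, $X_i\sim P_X$ and $\xi_i\sim N(0,I_q)$ are all independent. Let $\Pi_\eps$ be a regular conditional law of $\theta$ given $(\eta^n,X^n,Y^n)$ under $\bQ$. For $\eps>0$,
\begin{equation}\label{gibbs}
\Pi_\eps(d\theta)\propto\exp\Big\{-\frac1{2\eps^2}\sum_{i=1}^n|G_\theta(\eta_i,X_i)-Y_i|^2\Big\}\pi(d\theta).
\end{equation}
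The law $\Pi_0$ is $\pi$ conditioned on \eqref{interp}. Our results hold for every version of it.

The estimator $\hat\theta$ is one draw from $\Pi_\eps$, evaluated at the actual data. We stress that \eqref{planted} only serves to define the conditioning. It is false for the actual data, in which $Y_i$ is independent of $\eta_i$.

Let $P_\theta$ be the law of $(X,G_\theta(\eta,X)+\eps\xi)$ for fresh independent $X,\eta,\xi$. When $\eps=0$, this is the law produced by the network alone. The laws $P_\theta$ and $P$ have the same $X$-marginal, so
\[
\TV(P_\theta,P)=\E_X\TV\big(P_\theta(\cdot|X),P(\cdot|X)\big).
\]
A bound on the left side is therefore a bound for the conditional distributions.

\section{Convergence of the interpolating sampler}

We compare $G_{\hat\theta}$ with the best small generator. Fix $a\ge1$. For positive integers $W_0,L_0,r$ with $r\le W_0$, let $\cF$ be the class of ReLU networks $g:[0,1]^r\times[0,1]^d\to[0,1]^q$ with at most $L_0$ hidden layers, width at most $W_0$, and parameters bounded by $n^a$. Let $P^g$ be the law of
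\[
\big(X,\ g(V,X)+\upsilon/n+\eps\xi\big),
\]
where $V$ is uniform on $[0,1]^r$, $\upsilon$ is uniform on $[-\frac12,\frac12]^q$, and $X,V,\upsilon,\xi$ are independent. The approximation error is
\[
\kappa=\inf_{g\in\cF}\KL(P\Vert P^g).
\]
Let $\BL(\mu,\nu)$ be the supremum of $|\int f\,d(\mu-\nu)|$ over $1$-Lipschitz functions $f$ with values in $[0,1]$. We need $g_\phi$ to be somewhat larger than the networks in $\cF$.

\begin{itemize}
\item[(N2)] $C_*(k+W_0)\le W\le n$ and $C_*rL_0\log n\le L\le n$, for a sufficiently large constant $C_*=C_*(a,d,q)$.
\end{itemize}

\begin{theorem}\label{main}
Suppose that (N1) and (N2) hold. There is a constant $C=C(a,d,q)$ such that the following statements hold for all $n\ge C$, all $P$ and all $\eps\in[0,1]$.
\begin{itemize}
\item[(a)] We have
\[
\E\,\TV(P_{\hat\theta},P)^2\le C\Big\{\kappa+\frac{kW^2L^2\log n}{n}\Big\}.
\]
The factor $k$ can be omitted if $\eps\ge1/n$.
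\item[(b)] We have
\[
\E\,\BL(P_{\hat\theta},P)^2\le2\,\E\,\BL(P_n,P)^2+C\Big\{\kappa+\frac{(k+W_0)WL^2\log n}{n}\Big\}.
\]
\item[(c)] If $\eps=0$ and $\kappa<\infty$, then $G_{\hat\theta}$ satisfies \eqref{interp} with probability at least $1-C/n$.
\end{itemize}
\end{theorem}

The expectations are over the sample, the noise and the draw of $\hat\theta$. Neither $m$ nor $N$ appears in the bounds. To control $\kappa$, we use one of two conditions.

\begin{itemize}
\item[(A1)] The conditional density exists and $\E\log p(Y|X)<\infty$.
\item[(A2)] There are constants $\gamma>0$ and $b\ge2$ such that $1/b\le p\le b$ and $|p(y|x)-p(y'|x)|\le b|y-y'|^{\min(\gamma,1/2)}$ on the cube. For every integer $M\ge b$, some ReLU network of width at most $bM$, depth at most $b\log M$ and parameters bounded by $M^b$ is uniformly within $bM^{-2\gamma}$ of $p$ on $\operatorname{supp}P_X\times[0,1]^q$.
\end{itemize}

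\begin{corollary}\label{universal}
Suppose that (A1) and (N1) hold, $0\le\eps\le1/n$, $W/(k+\log n)\to\infty$ and $L/\log^2n\to\infty$.
\begin{itemize}
\item[(a)] If $kW^2L^2\log n=o(n)$, then $\E\,\TV(P_{\hat\theta},P)^2\to0$.
\item[(b)] If $(k+\log n)WL^2\log n=o(n)$, then $\E\,\BL(P_{\hat\theta},P)^2\to0$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{rate}
Suppose that (A2) and (N1) hold, $0\le\eps\le1/n$ and $k\le n^{1/(4\gamma+2)}$. There are constants $C_0,C$, depending only on $(b,\gamma,d,q)$, such that for $W=\lceil C_0n^{1/(4\gamma+2)}\log n\rceil$, $L=\lceil C_0\log^3n\rceil$ and $n\ge C$,
\[
\E\,\TV(P_{\hat\theta},P)^2\le Ck\,n^{-2\gamma/(2\gamma+1)}\log^9n.
\]
The factor $k$ can be omitted if $\eps=1/n$.
\end{corollary}

By Theorem 1 of \citet{kong}, for all large $M$ every function in a $\beta$-H\"older ball on a cube in $\R^{d+q}$ is uniformly within $O(M^{-2\beta})$ of a ReLU network of width $O(M^{d+q})$, depth $O(\log M)$ and bounded parameters. Hence (A2) holds with $\gamma=\beta/(d+q)$ for $\beta$-H\"older densities bounded away from zero. For $k=O(\log n)$, the total variation error is then
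\[
n^{-\beta/(2\beta+d+q)}
\]
up to a logarithmic factor. This is the minimax rate for conditional density estimation with uniform $X$; see, for example, \citet{li}. For hierarchical composition models, the approximation bounds of \citet{fangu} give a value of $\gamma$ that depends only on the smoothness and dimensions of the components.

The range of network sizes cannot be extended to first order. In (N1)(i), take $k=q\lceil\log n\rceil+1$ and the smallest admissible $m$. The generator in Corollary \ref{rate} then has $mk+O(W^2L)=(1+o(1))nq$ parameters, matching the lower limit in Section 2. The same bound holds for every larger $m$. In Corollary \ref{universal}(b) one may take $k=q+1$, $L\asymp\log^3n$ and $W\asymp n/\log^9n$, so that each of $\bW_2,\dots,\bW_L$ has $n^{2-o(1)}$ entries.

These results cannot hold for all minimizers. They fail for the one preferred by weight decay.

\begin{proposition}\label{minnorm}
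Let $q=1$, and use the embedding (N1)(i) with $m\ge n+2$. For arbitrary $\lambda_0,\dots,\lambda_{L+1}>0$, let $\tilde\theta$ minimize
$\lambda_0\|A\|_F^2+\sum_{l\ge1}\lambda_l(\|\bW_l\|_F^2+|\mathbf b_l|^2)$
subject to \eqref{interp}. Then
\[
\E\sup_x\Var_\eta\,G_{\tilde\theta}(\eta,x)\le\frac n{m-n-1}.
\]
If $p(y|x)$ exists, $\eps=0$ and $m/n\to\infty$, then $\TV(P_{\tilde\theta},P)\to1$ in probability.
\end{proposition}

We now outline the proof of Theorem \ref{main}. Its main step is the inequality between measures
\begin{equation}\label{key}
\bQ(dy^n\mid\eta^n,x^n)\ \ge\ e^{-R}\prod_{i=1}^nP^g(dy_i|x_i),\qquad R=C(k+W_0)WL^2\log n,
\end{equation}
valid for all $g\in\cF$ and most $\eta^n$. In words, with probability $e^{-R}$ a randomly initialized network produces, at the fixed training inputs, independent draws from the small generator. Fitting the responses uses $nq$ degrees of freedom, but these do not contribute to $R$.

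To prove \eqref{key}, we let $g_\phi$ select $q$ coordinates of each $T_\psi(\eta_i)$ so that the selected vector is a nondegenerate Gaussian in $\R^{nq}$. Its covariance may be badly conditioned. Folding each coordinate $O(\log n)$ times with the tent map removes the dependence and leaves nearly independent uniform variables, which are passed to $g$. A fixed point argument shows that the resulting density bound survives small perturbations of the weights.

Inequality \eqref{key} implies that, off an event of small probability, the actual law of $(\hat\theta,\eta^n,X^n,Y^n)$ is within Kullback--Leibler divergence $R+n\kappa+O(1)$ of $\bQ$. Under $\bQ$, the pairs $(X_i,Y_i)$ are a random sample from $P_\theta$ given $\theta$. So the actual sample must also look like a sample from $P_{\hat\theta}$. To conclude in total variation, we need enough test functions to separate the laws $P_\theta$ from $P$. This family of laws is small, although the family of functions $G_\theta$ is huge.

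The use of prior mass and tests follows \citet{ggv}, in an information-theoretic form close to \citet{zhang} and \citet{manoj}. Planting a small network inside a large one is the method of \citet{buzaglo} and \citet{madhow}. Grouping points into slabs goes back to \citet{baum}, and \citet{bailey} use the tent map to produce several noise variables from one. The new ingredient is \eqref{key}.

\section{Implementation}

For $\eps>0$, the law \eqref{gibbs} is the equilibrium of Langevin dynamics for least squares with weight decay. The procedure is therefore to draw $\eta_1,\dots,\eta_n$ once, regress $Y_i$ on $(\eta_i,X_i)$ by running these dynamics to equilibrium, and sample from $G_{\hat\theta}(\eta,x)+\eps\xi$ with fresh noise. It uses no discriminator and never evaluates the density of $P_\theta$. Our results describe the equilibrium; we make no claim about the time needed to reach it.

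\section{Conclusion}

We have shown that overfitting in GCDS is benign for a typical minimizer. A ReLU generator conditioned to fit the responses from unrelated noise is a nearly minimax optimal conditional sampler, however large its noise embedding is.

Some questions remain open. First, when the layers of $g_\phi$ are themselves overparameterized, we prove only weak convergence of the joint law. Second, our approximation error requires a conditional density, which excludes responses supported on a manifold. Finally, it would be valuable to find an efficient algorithm that selects minimizers like $\hat\theta$ and avoids those in Proposition \ref{minnorm}.

\appendix
\bigskip\bigskip\noindent\textbf{\Large Supplementary material}

\section{Proofs and additional technical details}

Throughout, $C$ denotes constants that depend only on $(a,d,q)$ and may change from line to line, and $n\ge C$. Section \ref{corproof} allows further dependence on $b$ and $\gamma$. An inequality between measures is meant on all Borel sets.

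We use one standard estimate. Suppose that the entries of $\phi$ and $\phi'$ are bounded by $n$ and differ by at most $\delta$. Every weight matrix then has operator norm at most $n^2$, and induction over the layers gives
\begin{equation}\label{pert}
|g_\phi(z,x)-g_{\phi'}(z',x)|\le n^{CL}\{(1+|z|)\delta+|z-z'|\}.
\end{equation}
The same bound holds for all preactivations.

\subsection{Proofs of Lemma \ref{gcds} and Proposition \ref{minnorm}}

\begin{proof}[Proof of Lemma \ref{gcds}]
The choice $D=0$ gives $-1$. Under \eqref{interp} this is the supremum, since $s-e^s\le-1$. Suppose that \eqref{interp} fails. As the $X_i$ are distinct, the empirical measures of $(X_i,G(\eta_i,X_i))$ and $(X_i,Y_i)$ differ, and so they differ on some open half-space. Hence they give different means to $f=\rho(\ell)-\rho(\ell-1)$ for some affine $\ell$. The derivative of $s\mapsto\widehat\cL(G,sf)$ at $0$ is the difference of these means, and $sf\in\cD$ for small $|s|$. Thus the supremum exceeds $-1$.
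\end{proof}

\begin{proof}[Proof of Proposition \ref{minnorm}]
Let $H$ have rows $\eta_i^\top$ and put $v=H^\top(HH^\top)^{-1}Y^n$, so that $v^\top\eta_i=Y_i\ge0$. Since $\E(HH^\top)^{-1}=I_n/(m-n-1)$, we have $\E|v|^2\le n/(m-n-1)$.

If $v=0$, then $\tilde\theta=0$. Otherwise let the first row of $A$ be $c_0\sqrt m\,v^\top$, let the $(1,1)$ entry of $\bW_l$ be $c_l$, and set all other parameters to zero. This network interpolates whenever $c_l>0$ and $\prod_{l=0}^{L+1}c_l=1$. Choosing the $c_l$ to equalize the $L+2$ terms of the penalty gives the value $(L+2)(m|v|^2\prod_l\lambda_l)^{1/(L+2)}$. By the inequality of arithmetic and geometric means, the minimizer satisfies
\[
m^{-1/2}\|A\|_F\prod_{l}\|\bW_l\|_F\le|v|.
\]
Thus $G_{\tilde\theta}(\cdot,x)$ is $|v|$-Lipschitz, and the Gaussian Poincar\'e inequality bounds its variance by $|v|^2$.

By Chebyshev's inequality, $P_{\tilde\theta}(\cdot|x)$ gives mass at least $1-|v|$ to an interval of length $2|v|^{1/2}$. The largest $P(\cdot|x)$-mass of an interval tends to zero with its length. Dominated convergence in $x$ gives the last assertion.
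\end{proof}

\subsection{Two properties of the embedding}

Let $K=\lfloor(k-1)/q\rfloor$. For $z\in\R^k$, call its first coordinate $z^{(0)}$ the \emph{gate}, and split the next $qK$ coordinates into blocks $z^{(1)},\dots,z^{(K)}\in\R^q$. Put $Z_i=T_\psi(\eta_i)$ and $Z=(Z_1,\dots,Z_n)$, with $\psi$ drawn from $\pi$ independently of $\eta^n$. Let $\omega$ consist of the first row of $A$ and, in case (ii), also of $(w,w')$. Given $(\eta^n,\omega)$, the vector $Z$ is Gaussian and the gates $Z_i^{(0)}$ are constants.

Sort the observations by their gates and cut the list into consecutive groups $I_1,I_2,\dots$ of size $\lceil n/K\rceil$, the last possibly smaller. There are at most $K$ groups. Define
\[
U_i=Z_i^{(j)}\ \text{ for }i\in I_j,\qquad U=(U_1,\dots,U_n)\in\R^{nq}.
\]
Put $c=20$. Call $(\eta^n,\omega)$ \emph{good} if any two gates differ by at least $n^{-c}$, and
\[
\E(|Z|^2\mid\eta^n,\omega)\le n^c,\qquad\Cov(U\mid\eta^n,\omega)\succeq n^{-c}I.
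\]

\begin{lemma}\label{embed}
Suppose that (N1) holds and $k\le n$.
\begin{itemize}
\item[(a)] The pair $(\eta^n,\omega)$ is good with probability at least $1-C/n$.
\item[(b)] There is a set $\Psi_0$ with $\pi(\psi\notin\Psi_0)\le2e^{-n}$ with the following property. For $\psi\in\Psi_0$, the law of $T_\psi(\eta)$ is within $6/n$ in total variation of $N(0,SS^\top)$, for some $k\times k$ matrix $S$ with entries bounded by $n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\E|Z|^2\le2nk$, the moment condition follows from Markov's inequality. We use the bound $\Pr(\chi^2_\nu\le t\nu)\le\sqrt{et}$, valid for all $\nu\ge1$ and $t>0$.

Given $\omega$, and given the $\eta_i''$ in case (ii), the gates are independent normal variables. Their variance is $1$ in case (ii). In case (i) it is $|\omega|^2/m$, which exceeds $n^{-2}$ with probability at least $1-C/n$. A union bound shows that the gates are $n^{-4}$-separated with probability at least $1-C/n$.

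Let $h_i$ be the vector that multiplies $A$ in $T_\psi(\eta_i)$, including the scale factor. Up to reordering, the conditional covariance of $U$ is block diagonal, and its blocks are the Gram matrices of the sets $\{h_i:i\in I_j\}$. Let $\Delta_i$ be the distance from $h_i$ to the span of the other vectors in its group. The inverse Gram matrix has diagonal entries $\Delta_i^{-2}$, so the smallest eigenvalue of the Gram matrix is at least $\min_i\Delta_i^2/n$. It suffices to show that $\min_i\Delta_i\ge n^{-8}$ with probability at least $1-C/n$.

In case (i), $h_i=m^{-1/2}\eta_i$. Given $\omega$, the projections of the $\eta_i$ on $\omega^\perp$ are independent of the gates, and hence of the groups. Each group has size $s\le\min(m-1,n)$. Therefore $m\Delta_i^2$ is bounded below by a $\chi^2_\nu$ variable with
\[
\nu=m-s\ge\max(1,m-n)\ge m/(2n).
\]
Taking $t=n^{-4}$ gives $\min_i\Delta_i^2\ge n^{-5}/2$ with probability at least $1-C/n$.

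In case (ii), put $t_i=\eta_i''$ and $\Delta=n^{-3}$. With probability at least $1-C/n$, the $t_i$ are $5\Delta$-separated and bounded by $2\sqrt{\log n}$. Condition on such values. For each $i$, consider the intervals
\[
t_i+\Delta[-2,-1],\qquad t_i+\Delta[1,2],\qquad t_i+\Delta[3,4].
\]
A neuron satisfies $w_j\sqrt{\log n}\in[1,2]$ and has its kink $-w_j'/w_j$ in a given one of these intervals with probability at least $\Delta/(C\log n)$. By Chernoff's bound, with probability at least $1-C/n$ each of the $3n$ intervals receives at least $M=\lceil Nn^{-4}\rceil$ such neurons. For kinks $\tau_1<\tau_2<\tau_3$ in the three intervals around $t_i$, the function
\[
\rho(t-\tau_1)-\frac{\tau_3-\tau_1}{\tau_3-\tau_2}\rho(t-\tau_2)+\frac{\tau_2-\tau_1}{\tau_3-\tau_2}\rho(t-\tau_3)
\]
is at least $\Delta$ at $t_i$ and vanishes at every other $t_{i'}$. It is a combination of three neurons with coefficients at most $6\sqrt{\log n}$ in absolute value. Adding $M$ disjoint triples gives a vector of norm at most $C\sqrt{M\log n}$ that is orthogonal to all other $h_{i'}$ and has inner product at least $n^{-2}N^{-1/2}M\Delta$ with $h_i$. Hence $\Delta_i\ge n^{-7}/(C\sqrt{\log n})\ge n^{-8}$.

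(b) If $Q$ is a convex combination of $\chi^2_\nu$ variables with $\nu\le n$, then $\E e^{Q/4}\le2^{n/2}$, and so $\Pr(Q>6n)\le e^{-n}$. In case (i), take $S=(AA^\top/m)^{1/2}$ and apply this to $\|S\|_F^2=\|A\|_F^2/m$.

In case (ii), take $S=I_k$, and let $\Sigma$ be the second moment matrix of $N^{-1/2}\rho(w\eta''+w')$ given $(w,w')$. Outside an event of probability $2e^{-n}$,
\[
\operatorname{tr}\Sigma\le(|w|^2+|w'|^2)/N\le6n,\qquad\operatorname{tr}(A\Sigma A^\top)\le6n\operatorname{tr}\Sigma.
\]
Then $\E_\eta|T_\psi(\eta)-\eta'|\le6/n$. Condition on $\eta''$ and use $\TV(N(v,I),N(0,I))\le|v|$.
\end{proof}

\subsection{Proof of the inequality \eqref{key}}

\begin{lemma}\label{minor}
Suppose that (N1) and (N2) hold. There is a set $\cE$ with $\Pr(\eta^n\in\cE)\ge1-C/n$ such that \eqref{key} holds for all $\eta^n\in\cE$, all $x^n$ and all $g\in\cF$.
\end{lemma}

\begin{proof}
We may assume $\eps=0$, since the general case follows by convolving both sides with a Gaussian. Let $\cE$ be the set of $\eta^n$ for which $(\eta^n,\omega)$ is good with conditional probability at least $1/2$. By Lemma \ref{embed}(a), $\Pr(\eta^n\in\cE)\ge1-C/n$.

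Condition on a good pair $(\eta^n,\omega)$. Since $\phi$ is independent of $\psi$, it suffices to find a set $\Phi$ with $\pi(\phi\in\Phi)\ge e^{-R}$ such that, for each $\phi\in\Phi$,
\begin{equation}\label{goal}
\text{the law of }(g_\phi(Z_i,x_i))_{i\le n}\ \text{ is at least }\ C^{-1}\textstyle\bigotimes_iP^g(\cdot|x_i).
\end{equation}
Constant factors are absorbed by enlarging the constant in $R$.

\medskip\noindent\emph{Step 1: reduction to $nq$ coordinates.}
By Gaussian regression, $Z=\Gamma U+Z'$, where $\Gamma=\Cov(Z,U)\Cov(U)^{-1}$ and $Z'$ is independent of $U$. We have $\|\Gamma\|\le n^{2c}$ and $\E|Z'|^2\le4n^{5c}$. Thus $|Z'|\le n^{3c}$ with probability at least $1/2$. Fix such a value of $Z'$, and put $z(u)=\Gamma u+Z'$ and $B=n^{4c}$. Then
\[
|z(u)|\le B\quad\text{whenever}\quad|u|\le n^c+1.
\]
The rows of $\Gamma$ belonging to the gates vanish, and those belonging to $U$ form an identity matrix. So, for almost every $Z'$ and all $u$, the vector $z_i(u)$ has gate $Z_i^{(0)}$, and its $j$th block is $u_i$ when $i\in I_j$.

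\medskip\noindent\emph{Step 2: a reference network.}
Let $\ell_g\le n^{CL_0}$ be the product of the operator norms of the weight matrices of $g$. Choose an integer $J\le CL_0\log n$ such that
\begin{equation}\label{J}
\ell_g\sqrt r\,2^{-J}\le n^{-3},\qquad2B\sqrt{nq}\,2^{-J}\le n^{-3c}.
\end{equation}
Let $[\alpha_j,\beta_j]$ be the smallest interval containing the gates of group $I_j$. The first hidden layer computes $\rho(z+B)$, $\rho(\alpha_j-z^{(0)})$ and $\rho(z^{(0)}-\beta_j)$. For $|z|\le B$, the second layer computes
\[
s_j=\rho\Big(z^{(j)}+B-3Bn^c\{\rho(\alpha_j-z^{(0)})+\rho(z^{(0)}-\beta_j)\}\Big)\in\R^q
\]
for each group. Suppose that $z$ has the gate of an observation in $I_j$. For $j'\ne j$, the preactivations of $s_{j'}$ are at most $-B$. Hence
\[
t:=\frac1{2B}\sum_{j'}s_{j'}=\frac{z^{(j)}+B}{2B}\in[0,1]^q.
\]

Let $\Lambda(s)=1-\rho(2s-1)-\rho(1-2s)$ be the tent map. Its iterate $\Lambda^J$ maps each dyadic interval of length $2^{-J}$ affinely onto $[0,1]$. The next $(r+1)J$ layers compute
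\[
v=\big(\Lambda^J(t_1),\Lambda^{2J}(t_1),\dots,\Lambda^{rJ}(t_1)\big),\qquad\zeta=\Lambda^{(r+1)J}(t),
\]
where $t_1$ is the first coordinate of $t$. Nonnegative quantities needed later, including $x$, are carried forward by one neuron each. With $\sigma=n^{-1}+n^{-2}$, at most $L_0+1$ further layers compute the nonnegative vector $y+1$, where
\begin{equation}\label{ref}
y=g(v,x)+\sigma(\zeta-\tfrac12).
\end{equation}
The width used is at most $W_1=C(k+W_0)$.

At most $L_0+3$ of these affine maps have large coefficients: the first two, and those containing the weights of $g$. Their Frobenius norms are at most $n^C$. Each other map has at most $CW_1$ nonzero entries, all bounded by $C$. Dividing an affine map and all later biases by $2^{J_0}$ divides all later activations by $2^{J_0}$. Do this for each large map, with $J_0\le C\log n$ chosen to make its norm at most $1$. Then append at most $(L_0+3)J_0$ doubling layers to restore $y+1$, pad with identity layers, and subtract $1$ at the output.

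By (N2), this network fits in depth $L$ and width $W$. Setting the unused parameters to zero, we obtain a vector $\phi^*$ with entries bounded by $C$ and $|\phi^*|^2\le CW_1L$. It computes \eqref{ref}, and the preactivations of the unselected $s_{j'}$ are at most $-n^{-C}$.

\medskip\noindent\emph{Step 3: a neighborhood of the reference network.}
Call a parameter \emph{pinned} if it is an incoming weight or the bias of a used neuron or of an output. There are at most $CW_1WL$ of these. Let $\delta=n^{-C'L}$, with $C'$ a sufficiently large constant. Let $\Phi$ be the set of $\phi$ whose pinned entries are within $\delta$ of those of $\phi^*$ and whose other entries are bounded by $n$. Since all variances lie in $[1/W,1]$,
\[
-\log\pi(\phi\in\Phi)\le CW_1WL\log(1/\delta)+W|\phi^*|^2+\log2\le R.
\]

Fix $\phi\in\Phi$, and let $\phi^\circ$ be obtained by resetting its pinned entries to those of $\phi^*$. In $\phi^\circ$, unused neurons do not feed used ones, so $g_{\phi^\circ}=g_{\phi^*}$. Let $z,z'$ have norm at most $B$ and share the gate of some observation, and let $t,t'$ be as in Step 2. By \eqref{pert}, the unselected $s_{j'}$ have negative preactivations under $\phi$ at both inputs, and
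\begin{equation}\label{sup}
|g_\phi(z,x)-g(v,x)-\sigma(\zeta-\tfrac12)|\le n^{-3}.
\end{equation}
We claim also that
\begin{equation}\label{lip}
|g_\phi(z,x)-g_\phi(z',x)|\le\big(\sigma2^{(r+1)J}+\ell_g\sqrt r\,2^{rJ}\big)|t-t'|+n^{CL}\delta|z-z'|.
\end{equation}

To see this, write $\rho(s)-\rho(s')=\lambda(s-s')$ at each neuron, with $\lambda\in[0,1]$, and with $\lambda=0$ if $s,s'<0$. The difference on the left of \eqref{lip} equals $\bW_{L+1}D_L\bW_L\cdots D_1\bW_1(z-z',0)$, where the diagonal matrices $D_l$ contain these multipliers. Keep the $D_l$ and replace the weights by those of $\phi^\circ$. This changes the product by at most $n^{CL}\delta|z-z'|$.

In the new product, the gate and $x$ have zero increments, and the unselected blocks have multiplier zero. A tent layer multiplies an increment by $2(\lambda'-\lambda)\in[-2,2]$, where $\lambda,\lambda'$ belong to its two neurons. A carrying neuron multiplies it by at most $1$. The layers of $g$ multiply its norm by at most $\ell_g$, and the rescalings cancel. This proves \eqref{lip}.

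\medskip\noindent\emph{Step 4: equidistribution.}
From now on let $t=(u+B)/(2B)\in[0,1]^{nq}$ collect all observations, and put
\[
F(t)=\big(g_\phi(z_i(u),x_i)\big)_{i\le n},\qquad|u|\le n^c+1.
\]
By \eqref{J}, \eqref{lip} and the choice of $\delta$,
\begin{equation}\label{Flip}
\operatorname{Lip}(F)\le(\sigma+2n^{-3})2^{(r+1)J}\le n^{-1}(1+2/n)2^{(r+1)J}.
\end{equation}

Call a dyadic cube in $[0,1]^{nq}$ \emph{coarse} if it has side $2^{-J}$ and meets $\{|u|\le n^c\}$. The coarse cubes carry at least half of the law of $(U+B)/(2B)$. In the variable $u$, each has diameter at most $n^{-3c}$, and on it the log-density of $U$ has gradient of norm at most $3n^{2c}$. The conditional law on a coarse cube is therefore at least $e^{-1}$ times the uniform law. So \eqref{goal} follows once we show that, for each coarse cube $\cC$,
\begin{equation}\label{cube}
F_\#\operatorname{Unif}(\cC)\ge e^{-2q}\textstyle\bigotimes_iP^g(\cdot|x_i),
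\end{equation}
where $F_\#$ denotes the image measure.

Divide $\cC$ into closed dyadic cubes $\cC'$ of side $2^{-(r+1)J}$. On each $\cC'$, the map $t\mapsto\zeta=(\zeta_1,\dots,\zeta_n)$ is an affine bijection onto $[0,1]^{nq}$. Also, the vector $v$ of observation $i$ stays in a single dyadic cube $\cV_i\subset[0,1]^r$ of side $2^{-J}$. If $\cC'$ is chosen uniformly, then $\cV_1,\dots,\cV_n$ are independent and uniformly distributed among such cubes. This follows by applying $r$ times the fact that $\Lambda^J$ sends the uniform law on a dyadic interval of length $2^{-J}$ to the uniform law on $[0,1]$.

Fix $\cC'$ and arbitrary points $\bar v_i\in\cV_i$, and put $\bar y=(g(\bar v_i,x_i))_{i\le n}$. By \eqref{J} and \eqref{sup},
\[
\|F(t)-\bar y-\sigma(\zeta-\tfrac12)\|_\infty\le2n^{-3}\qquad\text{on }\cC'.
\]
Let $\|y-\bar y\|_\infty\le1/(2n)$. Since $1/(2n)+2n^{-3}\le\sigma/2$, the continuous map
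\[
\zeta\mapsto\zeta+\{y-F(t(\zeta))\}/\sigma
\]
sends $[0,1]^{nq}$ into itself. By Brouwer's theorem it has a fixed point, so $y\in F(\cC')$.

Thus every Borel set $E\subset\bar y+[-\frac1{2n},\frac1{2n}]^{nq}$ is the image of $F^{-1}(E)\cap\cC'$. A Lipschitz map on $\R^{nq}$ increases volume by a factor of at most $\operatorname{Lip}(F)^{nq}$. By \eqref{Flip},
\[
\frac{\operatorname{vol}(F^{-1}(E)\cap\cC')}{\operatorname{vol}(\cC')}\ge(1+2/n)^{-nq}n^{nq}\operatorname{vol}(E)\ge e^{-2q}n^{nq}\operatorname{vol}(E).
\]
So $F_\#\operatorname{Unif}(\cC')$ is at least $e^{-2q}$ times the law of $(g(\bar v_i,x_i)+\upsilon_i/n)_{i\le n}$, with independent $\upsilon_i$. Average over independent uniform $\bar v_i\in\cV_i$, and then over $\cC'$. This gives \eqref{cube}.
\end{proof}

\subsection{From the auxiliary experiment to the data}

Fix $g\in\cF$ with $\kappa_g=\KL(P\Vert P^g)<\infty$. For a class $\cT$ of functions, write $\|\mu-\nu\|_\cT=\sup_{f\in\cT}|\int f\,d(\mu-\nu)|$. Let $\Theta_0=\Psi_0\times\{\phi:\|\phi\|_\infty\le n\}$, so that $\pi(\Theta_0^c)\le3e^{-n}$.

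\begin{lemma}\label{transfer}
Suppose that (N1) and (N2) hold. For every countable class $\cT$ of measurable functions with values in $[0,1]$,
\[
\E\|P_{\hat\theta}-P\|_\cT^2\le2\,\E\|P_n-P\|_\cT^2+C(\kappa_g+R/n).
\]
Moreover, $\Pr(\hat\theta\notin\Theta_0)\le C(\kappa_g+R/n)$, and every $\bQ$-null event has actual probability at most $C/n$.
\end{lemma}

\begin{proof}
Let $\bP$ be the actual law of $(\hat\theta,\eta^n,X^n,Y^n)$ conditioned on $\eta^n\in\cE$. Removing this conditioning changes the mean of a $[0,1]$-valued variable by at most $C/n$. Under both $\bP$ and $\bQ$, the parameter has conditional law $\Pi_\eps$ given the data. Under $\bP$, the sample is independent of $\eta^n$ and has law $P^{\otimes n}$. The chain rule and Lemma \ref{minor} therefore give
\begin{equation}\label{kl}
\KL(\bP\Vert\bQ)\le\log2+R+n\kappa_g.
\end{equation}
In particular $\bP\ll\bQ$, which proves the last assertion. The second follows from
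\[
\bP(\theta\notin\Theta_0)\log\{1/\pi(\Theta_0^c)\}\le\KL(\bP\Vert\bQ)+\log2.
\]

For the first assertion we may assume that $\cT$ is finite, by monotone convergence. Let $f_\theta$ be the first function in $\cT$ that attains $\|P_\theta-P\|_\cT$, and put $\Delta=\int f_\theta\,d(P_\theta-P_n)$. Then
\[
\|P_\theta-P\|_\cT\le|\Delta|+\|P_n-P\|_\cT.
\]
Under $\bQ$, given $\theta$ alone, the pairs $(X_i,Y_i)$ are independent with law $P_\theta$. Hoeffding's inequality gives $\bQ(n\Delta^2>s)\le2e^{-2s}$, so $\E_\bQ e^{n\Delta^2}\le3$. By the Donsker--Varadhan inequality,
\[
n\,\E_\bP\Delta^2\le\KL(\bP\Vert\bQ)+\log3.
\]
Combining this with \eqref{kl} completes the proof.
\end{proof}

\subsection{Tests for total variation}

A ReLU generator may produce atoms, so the laws $P_\theta$ need not have a finite cover in total variation. We cover them after a very slight smoothing, and show that the smoothing does not bring them appreciably closer to $P^g$.

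\begin{lemma}\label{tests}
Suppose that (N1) and (N2) hold. There is a finite class $\cT$ of measurable $[0,1]$-valued functions, with $\log|\cT|\le CkW^2L^2\log n$, such that
\[
\TV(P_\theta,P^g)\le\|P_\theta-P^g\|_\cT+C/n\qquad\text{for all }\theta\in\Theta_0.
\]
The factor $k$ can be omitted if $\eps\ge1/n$.
\end{lemma}

\begin{proof}
By Lemma \ref{embed}(b), we may replace $P_\theta$ by the law $\mu$ of $(X,g_\phi(Sz,X)+\eps\xi)$, where $z\sim N(0,I_k)$ and the entries of $(S,\phi)$ are bounded by $n$. Put $\nu=P^g$. A superscript $h$ denotes the addition of an independent $N(0,h^2I_q)$ vector to the response. Let
\[
M=(W+1)^{kL},\qquad s=(Mn^2)^{-2}.
\]
Take $h=0$ if $\eps\ge1/n$, and $h=s^2$ otherwise. We first prove
\begin{equation}\label{desmooth}
\TV(\mu,\nu)\le\TV(\mu^h,\nu^h)+C/n.
\end{equation}
Only the case $h=s^2$ needs an argument, and it suffices to treat the conditional laws at a fixed $x$.

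A family of $W$ hyperplanes cuts $\R^k$ into at most $(W+1)^k$ open cells. Applying this layer by layer, we partition $\R^{k+q}$, up to a null set, into at most $M$ convex sets on which $(z,\xi)\mapsto g_\phi(Sz,x)+\eps\xi$ is affine. Accordingly $\mu=\sum_j\mu_j$, where $\mu_j$ is the image, under a map $u\mapsto y_j+H_ju$, of the standard Gaussian measure restricted to the $j$th set. There are two cases.

Suppose first that $|H_j^\top e|\ge s$ for all unit vectors $e\in\R^q$. A translation of $\mu_j$ by $y$ is then induced by a translation of the restricted Gaussian by a vector of length at most $|y|/s$. The restricted Gaussian density is unimodal on every line, so its integrated variation in any direction is at most $2/\sqrt{2\pi}<1$. The translation thus changes it by at most $|y|/s$ in $L^1$. Consequently, for every Borel set $E$,
\[
\mu_j^h(E)\le\mu_j(E)+\sqrt q\,h/s=\mu_j(E)+\sqrt q\,s.
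\]

Suppose instead that $|H_j^\top e|<s$ for some unit vector $e$. Let $\cN_j=\{y:|e^\top(y-y_j)|\le\sqrt s\}$. Chebyshev's inequality gives $\mu_j^h(\cN_j^c)\le(s^2+h^2)/s\le2s$. Since $e^\top\upsilon/n$ has a density bounded by $n\sqrt q$, we also have $\nu(\cN_j)\le2n\sqrt{qs}$.

Let $\cN$ be the union of these slabs. Then $\nu(\cN)\le C/n$, and for every Borel set $E$,
\[
\nu(E)\le\nu(\cN)+\TV(\mu^h,\nu)+\mu^h(E\setminus\cN)\le\mu(E)+\TV(\mu^h,\nu)+C/n.
\]
The term $\upsilon/n$ also gives $\TV(\nu,\nu^h)\le Cnh\le C/n$. This proves \eqref{desmooth}.

Let $\tau=\max(h,\eps)$. By \eqref{pert}, changing each entry of $(S,\phi)$ by at most $\delta$ changes $\mu^h$ by at most $n^{CL}\delta/\tau$ in total variation. There are at most $CW^2L$ entries. Hence the joint laws $\mu^h$ have a $1/n$-net whose log-cardinality is at most
\[
CW^2L\{L\log n+\log(1/\tau)\}.
\]
Here $\log(1/\tau)\le CkL\log n$ in general, and $\log(1/\tau)\le\log n$ if $\eps\ge1/n$.

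For each element of the net, choose a Borel set $E$ attaining its total variation distance from $\nu^h$, and put $f(x,y)=\Pr\{(x,y+h\xi)\in E\}$ in $\cT$. Since $\int f\,d(\mu-\nu)=\mu^h(E)-\nu^h(E)$, we get $\TV(\mu^h,\nu^h)\le\|\mu-\nu\|_\cT+2/n$. Together with \eqref{desmooth}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
There is nothing to prove if $\kappa=\infty$. Otherwise fix $g$ with $\kappa_g<\infty$, and take $\cT$ from Lemma \ref{tests}. On the event $\hat\theta\in\Theta_0$,
\[
\TV(P_{\hat\theta},P)\le\|P_{\hat\theta}-P\|_\cT+2\,\TV(P,P^g)+C/n.
\]
Pinsker's inequality gives $\TV(P,P^g)^2\le\kappa_g/2$. The inequalities of Hoeffding and Jensen give $\E\|P_n-P\|_\cT^2\le\log(3|\cT|)/n$. By Lemma \ref{transfer},
\[
\E\,\TV(P_{\hat\theta},P)^2\le C\{\kappa_g+(R+\log|\cT|)/n\}.
\]
Since $R\le CW^2L^2\log n$, taking the infimum over $g$ proves (a).

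For (b), apply Lemma \ref{transfer} to a countable family that is dense, for locally uniform convergence, among the $1$-Lipschitz functions with values in $[0,1]$. For (c), note that \eqref{interp} holds $\bQ$-almost surely when $\eps=0$, and use the last assertion of Lemma \ref{transfer}.
\end{proof}

\subsection{Proofs of Corollaries \ref{universal} and \ref{rate}}\label{corproof}

We turn an approximation of the density into a generator by running rejection sampling inside the network. For positive $f$, write $\tilde f(y|x)=f(x,y)/\int_{[0,1]^q}f(x,y')\,dy'$, extended by zero outside the cube.

\begin{lemma}\label{reject}
Let $f:[0,1]^{d+q}\to[1/b,b]$ be a ReLU network of width $W_f$ and depth $L_f$, with parameters bounded by $n^{a-3}$, where $a\ge4$ and $n\ge b\ge2$. There is $g\in\cF$, with $r\le C\log n$, $W_0\le CW_f\log n$ and $L_0=L_f+3$, such that for every $x$ the law of $g(V,x)$ is at least $(1-2/n)\tilde f(y|x)\,dy$.
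\end{lemma}

\begin{proof}
Split $V$ into $M=\lceil b^2\log n\rceil$ pairs $(y_j,u_j)\in[0,1]^q\times[0,1]$. In parallel, compute
\[
s_j=n^2\{f(x,y_j)-bu_j\},\qquad e_j=\rho(s_j)-\rho(s_j-1)\in[0,1].
\]
Output $\sum_j\rho\big(y_j-(1-e_j)-\sum_{l<j}e_l\big)$, clipped to $[0,1]^q$. If $e_1=\dots=e_{j-1}=0$ and $e_j=1$, the output is $y_j$.

Put $\alpha=b^{-1}\int f(x,y)\,dy\ge b^{-2}$. Then $\Pr(e_l=0)=1-\alpha$, and
\[
\Pr(e_j=1,\ y_j\in dy)=b^{-1}\{f(x,y)-n^{-2}\}\,dy\ge(1-1/n)\,\alpha\tilde f(y|x)\,dy.
\]
Sum over $j$ and use $(1-\alpha)^M\le1/n$.
\end{proof}

Let $\nu_n$ be the law of $\upsilon/n+\eps\xi$, where $\eps\le1/n$, and put $\bar f=\tilde f*\nu_n$, the convolution being in $y$. The coordinates of $\nu_n$ are independent, symmetric and of order $1/n$. Hence, for large $n$, we have $3^{-q}b^{-2}\le\bar f\le b^2$ on the cube. Lemma \ref{reject} gives
\begin{equation}\label{kap}
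\kappa\le\E\log\frac{p(Y|X)}{\bar f(Y|X)}+\frac Cn.
\end{equation}

\begin{proof}[Proof of Corollary \ref{universal}]
Fix $\delta>0$, and let $p_b=\min\{\max(p,1/b),b\}$. Since $\int p_b\,dy\le1+1/b$, condition (A1) gives, for large $b$,
\[
\E\log(p/\tilde p_b)\le\E(\log p-\log b)_++1/b<\delta.
\]
Choose ReLU networks, clipped to $[1/b,b]$, that converge to $p_b$ almost everywhere for the product of $P_X$ and Lebesgue measure. By bounded convergence, one of them, $f$, satisfies $\E\log(p/\tilde f)<2\delta$. For this fixed $f$, we have $\bar f\to\tilde f$ in the interior of the cube. So \eqref{kap} and bounded convergence give $\limsup\kappa\le2\delta$.

Here $a=4$, $r,W_0=O(\log n)$ and $L_0=O(1)$, so (N2) holds for large $n$. Apply Theorem \ref{main}, whose constant does not depend on $f$, and let $\delta\to0$. For (b), use also $\E\,\BL(P_n,P)^2\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
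Take $M=\lceil n^{1/(4\gamma+2)}\rceil$ in (A2), and clip the resulting network to $[1/b,b]$ to obtain $f$. Then $|\tilde f-p|\le CM^{-2\gamma}$ for $x\in\operatorname{supp}P_X$. Fix such an $x$ and extend $p(\cdot|x)$ by zero. The H\"older condition gives
\[
\|p-p(\cdot-y)\|_2^2\le C(|y|^{\min(2\gamma,1)}+|y|),
\]
where the second term accounts for the boundary. Therefore
\[
\|p-\bar f\|_2^2\le2\|p-p*\nu_n\|_2^2+2\|p-\tilde f\|_2^2\le C(n^{-\min(2\gamma,1)}+M^{-4\gamma}).
\]
The mass of $\bar f$ outside the cube is at most $C/n$. Using $\log s\le s-1$,
\[
\int p\log\frac p{\bar f}\le\int_{[0,1]^q}\frac{(p-\bar f)^2}{\bar f}+1-\int_{[0,1]^q}\bar f\le Cn^{-2\gamma/(2\gamma+1)}.
\]
By \eqref{kap}, the same bound holds for $\kappa$. We have $a=b+4$, $W_0\le CM\log n$ and $r,L_0\le C\log n$, so (N2) holds when $C_0$ and $n$ are large. Finally,
\[
W^2L^2\log n/n\le Cn^{-2\gamma/(2\gamma+1)}\log^9n,
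\]
and Theorem \ref{main}(a) completes the proof.
\end{proof}

\end{document}
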